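# A False Steady State and an Error Floor for Long Recursive Maximum Correntropy Filters with Bounded Proportionate Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive maximum correntropy criterion (RMCC) filter and its proportionate (PRMCC) and combinational (CPRMCC) versions suppress impulses with a Gaussian kernel of bandwidth $\sigma$. We determine how far their accuracy can be improved by narrowing this kernel. We assume independent white Gaussian regressors, mixed-Gaussian impulsive noise, gains between two positive constants, and an initial error of fixed size. The filter length $N$ is large, the regularization is proportional to $N$, and the forgetting factor is $\lambda=\exp(-c/N)$ for a small constant $c$.

A bandwidth of order $c$ is critical. Below it, the squared weight error grows to order $c/\sigma$ and stays there for a time exponential in $N$, for every gain rule and every mixing rule. For RMCC we find the asymptotic level of this false steady state in closed form. Above the critical bandwidth, a sufficiently regularized RMCC converges in $O(N)$ iterations under weak background noise. Consequently, when the background noise is negligible, the smallest squared error that can be sustained over this exponential horizon is of order $c^4$. All statements hold with probability exponentially close to one.

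**Keywords:** Adaptive filter, maximum correntropy criterion, proportionate updating, kernel bandwidth, lower bound.

## 1. Introduction

The recursive least squares (RLS) filter converges quickly, but a few large noise samples can ruin its estimate. The maximum correntropy criterion (MCC) [1] addresses this by weighting each sample with a Gaussian function of its error. When the background noise is weak, a narrower kernel lets less impulsive noise through, so it is natural to ask how narrow the kernel can be.

MCC filters have been studied in both gradient and recursive forms. In [2], the steady state of the gradient filter was analyzed. Recursive filters were developed in [3, 4]. In [5], Qin, Tao, Yang and Jiang inserted the proportionate matrix of [6] into the RMCC, obtaining the PRMCC, and mixed two such filters, obtaining the CPRMCC. They derived a stability condition, an iteration count that is logarithmic in the initial error, and steady-state mean-square deviation (MSD) formulas. These derivations expand the kernel in a Taylor series and replace the inverse correlation matrix by its mean.

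Narrow kernels are known to cause difficulty. In [7, 8], fixed-point MCC iterations were shown to converge for sufficiently wide kernels, and [8] remarks that a narrow kernel may cause divergence or slow convergence. Variable bandwidths have been proposed for MCC filters, for example in [9]. We are not aware of an earlier result that locates the critical bandwidth of the recursive filter or describes its behavior below that value.

This paper does both for long filters with independent Gaussian regressors, bounded gains and small $c\approx N(1-\lambda)$, under the assumptions of Section 3. For $\sigma$ below a constant multiple of $c$, an initial error of fixed size is not halved in exponentially many iterations. Instead it grows to a false steady state. A converse for scalar gains shows that this threshold has the right order. With negligible background noise, the two results lead to matching bounds of order $c^4$ on the best sustainable error.

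The proofs follow a resolvent along characteristic curves. This idea goes back to Marchenko and Pastur [10], and a martingale version appears in [11]. Random matrix methods were applied to RLS in [12], and scaling limits of online algorithms were studied in [13]. The added difficulty here is that the sample weights depend on the filter's own error.

Section 2 recalls the algorithms, and Section 3 states the performance limits. Section 4 discusses their scope, and Section 5 concludes. The proofs are in the appendices.

**Notation:** Matrices and vectors are written in bold. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\mathbf A\rangle=\mathrm{tr}(\mathbf A)/N$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2. Proportionate RMCC Adaptive Filtering Algorithms

An unknown vector $\mathbf w\in\mathbb R^N$ is observed through $d(n)=\mathbf w^T\mathbf x(n)+v(n)$. For an estimate $\mathbf w(n)$, define the weight error, the a priori error and the kernel weight by

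$$\mathbf h(n)=\mathbf w-\mathbf w(n),\qquad e(n)=\mathbf x^T(n)\mathbf h(n-1)+v(n),\qquad \varphi(n)=\exp\Big(-\frac{e^2(n)}{2\sigma^2}\Big).$$

### 2.1. The PRMCC Algorithm

Algorithm 1 of [5] starts from $\mathbf P(0)=\delta^{-1}\mathbf I$ and is equivalent to

$$\begin{aligned}\mathbf P^{-1}(n)&=\lambda\mathbf P^{-1}(n-1)+\varphi(n)\mathbf x(n)\mathbf x^T(n),\\ \mathbf w(n)&=\mathbf w(n-1)+\mathbf G(n-1)\mathbf P(n)\mathbf x(n)\varphi(n)e(n).\end{aligned}\tag{1}$$

Its matrix $\mathbf G(n)$ is diagonal, with entries

$$g_i(n)=\theta\Big[\frac{1-\alpha}{2N}+(1+\alpha)\frac{|w_i(n)|}{2\|\mathbf w(n)\|_1+\epsilon_0}\Big],\tag{2}$$

where $\theta>0$, $-1\le\alpha<1$ and $\epsilon_0>0$.

We study (1) for a class of gain rules. Fix $0<g_-\le g_+$. A rule is *admissible* if $\mathbf G(n)$ is diagonal, is determined by the data up to time $n$, and satisfies $g_-\mathbf I\le\mathbf G(n)\le g_+\mathbf I$. It may even use the true $\mathbf w$.

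For suitable $g_\pm$, this class contains the RMCC ($\mathbf G=\mathbf I$). With $\theta$ proportional to $N$, it also contains:

- rule (2) with $\alpha=-1$;
- rule (2) with any fixed cap on its entries;
- the frozen matrix used in the analysis of [5], provided $N\|\mathbf w\|_\infty/\|\mathbf w\|_1$ is bounded.

The uncapped rule is treated in Corollary 1.

### 2.2. The CPRMCC Algorithm

Algorithm 2 of [5] runs two copies of (1) on the same data, with different gains. It outputs $\rho(n)\mathbf w_1(n)+(1-\rho(n))\mathbf w_2(n)$. We allow $\rho(n)\in[0,1]$ to be chosen in any way. The optional weight transfer of [5] is not considered.

## 3. Performance Analysis

The analysis uses the following assumptions.

**Assumption 1.** The vectors $\mathbf x(n)$ are independent and distributed as $\mathcal N(\mathbf 0,\mathbf I)$.

**Assumption 2.** The noise is i.i.d., independent of the regressors, with law $(1-p)\mathcal N(0,\sigma_0^2)+p\,\mathcal N(0,1)$. Here $0<p<1$ and $0\le\sigma_0\le1$. Its variance is $\sigma_v^2=(1-p)\sigma_0^2+p$.

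**Assumption 3.** We have $\lambda=\exp(-c/N)$ and $\delta=\delta_0N$. The parameters $c,\delta_0,\sigma,p,\sigma_0$ do not depend on $N$.

The unit variances only fix the units. Let $r_0>0$ be a fixed initial error size. For the usual start $\mathbf w(0)=\mathbf 0$, it equals $\|\mathbf w\|$. Positive constants $c_0,k,C,k_i,C_i$ depend only on $p,\delta_0,r_0,g_-,g_+$. Primed constants $k',C'$ may depend on every parameter except $N$.

A statement holds *with overwhelming probability* (w.o.p.) if there is $\kappa>0$, independent of $N$, with the following property. For all large $N$, the statement holds simultaneously for all $n\le\exp(\kappa N)$ with probability at least $1-\exp(-\kappa N)$.

### 3.1. Performance Limits for PRMCC

#### 3.1.1. The False Steady State

**Theorem 1.** *There are constants $c_0,k_0,k_1,C_1$ such that the following holds. Let $c\le c_0$, $\sigma\le k_0c$ and $\|\mathbf h(0)\|=r_0$. For every admissible rule, w.o.p.,*

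$$\frac{r_0^2}{4}\le\|\mathbf h(n)\|^2\le C_1\frac c\sigma\quad\text{for all }n,\qquad\quad \|\mathbf h(n)\|^2\ge k_1\frac c\sigma\quad\text{for }n\ge\frac{C_1N}{c\sigma^2}.\tag{3}$$

*If $\mathbf G=g\mathbf I$ and $\varepsilon>0$, the constants can be chosen, depending also on $\varepsilon$, so that w.o.p., for $n\ge C_1N/(c\sigma^2)$,*

$$\Big|\frac{\|\mathbf h(n)\|^2}{\mathrm{MSD}_{\rm F}}-1\Big|\le\varepsilon,\qquad \mathrm{MSD}_{\rm F}=\sqrt{\frac\pi{48}}\;\frac{g^{3/2}c\,\sigma_v^3}{\sigma}.\tag{4}$$

The proof is in Appendix B. The mechanism can be described informally. At error size $r$, the kernel admits a fraction of about $\sigma/r$ of the samples. When $\sigma\ll cr$, fewer than $N$ samples are admitted within the memory $1/(1-\lambda)$, so the filter nearly interpolates them. Some of them are impulses that happened to cancel the filter's own error. These hide the direction of the error, and the fluctuations caused by interpolation then outweigh the restoring drift.

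The impulses are essential. If $v\equiv0$, the RMCC satisfies $\mathbf h(n)=\lambda^n\delta\mathbf P(n)\mathbf h(0)$, so $\|\mathbf h(n)\|\le r_0$. Lemma 1(b) below, which remains valid for $p=0$, then gives $\|\mathbf h(n)\|\le C'\lambda^n$ w.o.p. for every $\sigma>0$.

Theorem 1 also gives examples for the unmodified rule (2).

**Corollary 1.** *Let $\theta=\vartheta N$ and $K_0\ge1$. Put $g_-=\vartheta(1-\alpha)/2$ and $g_+=g_-+2\vartheta(K_0+1)$. Take $c,\sigma,\mathbf h(0)$ as in Theorem 1. Suppose that $\bar w=\|\mathbf w\|_1/N$ satisfies $\bar w^2\ge C_1c/\sigma$ and $\|\mathbf w\|_\infty\le K_0\bar w$. Then (3) holds w.o.p. for rule (2) without a cap.*

*Proof.* If $\|\mathbf h(n)\|\le\bar w$ and $N\ge4$, then $\|\mathbf w(n)\|_1\ge N\bar w/2$ and $|w_i(n)|\le(K_0+1)\bar w$. Hence $g_-\le g_i(n)\le g_+$. Apply Theorem 1 to (2) capped at $g_+$. By (3), the cap is never active. ∎

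Such systems may have any fixed proportion of zero taps. The filter in this corollary starts at distance $r_0$ from $\mathbf w$, rather than at zero.

#### 3.1.2. The Critical Bandwidth

**Theorem 2.** *Let $\mathbf G=g\mathbf I$, and let $\delta_0$ exceed a constant depending on $p,r_0,g$. There are constants $c_0,k_2,C_2$ such that, if*

$$c\le c_0,\qquad\sigma_0\le\sigma\le1,\qquad\|\mathbf h(0)\|\le\min\{r_0,\;k_2\sigma/c\},$$

*then w.o.p. $\|\mathbf h(n)\|^2\le C_2\,c\,(\sigma_0^2+\sigma^3)$ for $n\ge C'N$.*

The proof is in Appendix C. With $\|\mathbf h(0)\|=r_0$, the filter converges once $\sigma\ge cr_0/k_2$, so the threshold in Theorem 1 is sharp up to a constant factor. For $\sigma_0\le\sigma\le k_0c$, the same filter has two long-lived states, and its initial error decides between them.

#### 3.1.3. The Error Floor

A wider kernel avoids the false steady state, but lets impulses through.

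**Theorem 3.** *There are constants $c_0,k_3$ such that the following holds for $c\le c_0$, $\sigma\ge\sigma_0$, and every admissible rule. W.o.p., every block of $\lceil3N/c\rceil$ consecutive iterations contains an $n$ with*

$$\|\mathbf h(n)\|^2>k_3\,c\,\big(\sigma_0^2+\min\{\sigma,1\}^3\big).$$

This is also proved in Appendix C. Together, the three theorems give the limit of bandwidth and gain tuning.

**Corollary 2.** *Let $c$ be sufficiently small, $\sigma_0^2\le c^3$ and $\|\mathbf h(0)\|=r_0$.*

*(a) For every $\sigma>0$ and every admissible rule, w.o.p. $\|\mathbf h(n)\|^2$ exceeds $kc^4$ somewhere in every block of $\lceil3N/c\rceil$ iterations.*

*(b) With $\mathbf G$ and $\delta_0$ as in Theorem 2 and $\sigma=cr_0/k_2$, w.o.p. $\|\mathbf h(n)\|^2\le Cc^4$ for $n\ge C'N$.*

*Proof.* For (a), use Theorem 1 if $\sigma\le k_0c$. Otherwise $\sigma\ge c^{3/2}\ge\sigma_0$, and Theorem 3 applies. Part (b) follows from Theorem 2. ∎

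The floor persists when $\sigma_0=0$, although a fraction $1-p$ of the observations is then exact.

### 3.2. Performance Limits for the CPRMCC

Two large errors could in principle cancel in a convex combination. Appendix D rules this out.

**Theorem 4.** *Let both components satisfy the hypotheses of Theorem 1, with $c_0$ and $k_0$ reduced if necessary. Then w.o.p., for $n\ge CN/(c\sigma^2)$,*

$$\min_{0\le\rho\le1}\|\rho\mathbf h_1(n)+(1-\rho)\mathbf h_2(n)\|^2\ge k\,\frac c\sigma .$$

## 4. Discussion

For input variance $\sigma_x^2$, formula (4) for the RMCC becomes

$$\mathrm{MSD}_{\rm F}\approx0.256\,\frac{N(1-\lambda)\sigma_v^3}{\sigma\sigma_x^2}.$$

This is about $0.51\,\sigma_v/\sigma$ times the classical RLS value $N(1-\lambda)\sigma_v^2/(2\sigma_x^2)$. In its false steady state, the robust filter is therefore worse than RLS by an arbitrarily large factor.

The stability condition and the iteration count in [5, Eqs. (23), (26)] concern the mean error. That stability condition is satisfied in our regime for large $N$, because $(1-\lambda)g_+\to0$. Theorem 1 shows that neither statement extends to the size of the error without a further condition linking $\sigma$, $N(1-\lambda)$ and the initial error.

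Our results are asymptotic. We have not computed the threshold constants or the required filter length, and we report no simulations. The proofs do not cover tapped-delay-line regressors, large $c$, or the uncapped rule (2) started from zero with $\alpha>-1$. The lower bounds in Theorems 1 and 4 pass to $\mathrm E\|\mathbf h(n)\|^2$, whereas the upper bounds are statements in probability.

## 5. Conclusion

Long RMCC, PRMCC and CPRMCC filters were analyzed under independent Gaussian regressors, mixed-Gaussian noise, bounded gains and small $N(1-\lambda)$. Bandwidths below the order of $N(1-\lambda)$ lead from an initial error of fixed size to an exponentially long-lived false steady state. With negligible background noise, the best sustainable squared error has order $[N(1-\lambda)]^4$. A scalar gain attains this order, and no admissible proportionate rule improves it.

## Appendix A. Dynamics of a Long Filter

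We measure time by $t=cn/N$ and regard all quantities as step functions of $t$. Put

$$r=\|\mathbf h\|,\quad\hat{\mathbf h}=\mathbf h/r,\quad\mathbf S=\mathbf P^{-1}/N=z_0\mathbf I+\boldsymbol\Psi,\quad z_0=\delta_0\mathrm e^{-t}.$$

The matrix $\boldsymbol\Psi$ is positive semidefinite. From now on, $\mathrm E$ averages over the next sample given the past.

Let $\sigma_J^2\in\{\sigma_0^2,1\}$ be the variance of the noise component drawn for that sample, and let $\varsigma^2=r^2+\sigma_J^2$. Given this component,

$$\mathbf x\mid e\ \sim\ \mathcal N\big(\mathbf he/\varsigma^2,\ \mathbf I-\mathbf h\mathbf h^T/\varsigma^2\big),\tag{5}$$

and the conditional means of $\varphi$, $\varphi e^2$ and $\varphi^2e^2$ are, respectively,

$$\frac{\sigma}{(\sigma^2+\varsigma^2)^{1/2}},\qquad\frac{\sigma^3\varsigma^2}{(\sigma^2+\varsigma^2)^{3/2}},\qquad\frac{\sigma^3\varsigma^2}{(\sigma^2+2\varsigma^2)^{3/2}}.\tag{6}$$

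**Lemma 1.** *Let $m(n)=N^{-1}\sum_{i\le n}\lambda^{n-i}\mathrm E[\varphi(i)]$. The following hold w.o.p.*

*(a) $\|\boldsymbol\Psi(n)\|\le4m(n)+32$.*

*(b) Fix $\bar r$. There are $k_*,T_*>0$, depending only on $p$ and an upper bound for $(\bar r+\sigma_0)/\sigma$, with the following property. For fixed $T\ge T_*$, if $r\le\bar r$ during the $TN$ iterations before $n$, then $\mathbf S(n)\ge k_*T\mathrm e^{-cT}\mathbf I$.*

*Proof.* Given the noise component, weighting by $\varphi$ leaves $\mathbf x$ centered Gaussian, with covariance between $\sigma^2(\sigma^2+r^2)^{-1}\mathbf I$ and $\mathbf I$. Fix a unit vector $\mathbf u$ and put $\xi=(\mathbf u^T\mathbf x)^2$.

(a) For $0\le a\le1$, convexity gives

$$\mathrm E[\mathrm e^{a\varphi\xi/4}]\le1+a\mathrm E[\varphi(\mathrm e^{\xi/4}-1)]\le\mathrm e^{a\mathrm E[\varphi]/2}.$$

Iterating with $a=\lambda^{n-i}$ shows that $\mathbf u^T\boldsymbol\Psi\mathbf u\le2m+16$, except with probability $\mathrm e^{-4N}$. A $1/4$-net of the sphere with at most $9^N$ points gives (a).

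(b) While $r\le\bar r$, the background component alone gives

$$\mathrm E[\mathrm e^{-\varphi\xi}]\le1-\mathrm E[\varphi(1-\mathrm e^{-\xi})]\le1-4k_*$$

for a suitable $k_*$. Thus $\sum\varphi\xi\ge2k_*TN$ over the block, except with probability $\mathrm e^{-2k_*TN}$. For $T\ge1$, we also have $\|\sum\mathbf x\mathbf x^T\|\le9TN$, except with probability $\mathrm e^{-N/2}$ [14]. Take a net of radius $k_*/18$, with at most $(54/k_*)^N$ points. For large $T_*$, a union bound gives $\sum\varphi\mathbf x\mathbf x^T\ge k_*TN\mathbf I$, which implies (b). ∎

Call a time interval *regular* if $r\le C'$ and $k'\mathbf I\le\mathbf S\le C'\mathbf I$ throughout it. By Lemma 1 and $\mathbf S\ge z_0\mathbf I$, the interval $[0,t]$ is regular as long as $r$ has stayed below a fixed bound.

We write $DZ=F$ if, for every fixed horizon and tolerance, w.o.p. the increment of $Z$ on every regular interval no longer than that horizon is within the tolerance of $\int F\,dt$. The relation $DZ\le F$ is defined similarly. The tolerance is chosen after all parameters other than $N$. We omit errors of this kind, since each conclusion drawn below has a margin independent of $N$.

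For $\zeta\ge0$, define

$$\mathbf Q_\zeta=(\mathbf S+\zeta\mathbf I)^{-1},\quad\tau_\zeta=\langle\mathbf Q_\zeta\rangle=\mathrm e^\Lambda,\quad\mathbf R_\zeta=\mathbf Q_\zeta/\tau_\zeta,\quad\eta=(z_0+\zeta)\tau_\zeta.$$

At $\zeta=0$, write $\tau,L,\mathbf R,\eta_0$ for $\tau_\zeta,\Lambda,\mathbf R_\zeta,\eta$. Note that $\mathbf R_\zeta\le\mathbf I/\eta$. Put

$$W=\langle\mathbf R^2\rangle\ge1,\qquad y=\hat{\mathbf h}^T\mathbf R\hat{\mathbf h},\qquad X=\|\mathbf R\hat{\mathbf h}\|\ge y.$$

With $\ell_\Lambda=\mathrm e^\Lambda\varphi/(1+\mathrm e^\Lambda\varphi)$, also put

$$A(\Lambda)=\frac{\mathrm E[\ell_\Lambda]}c,\quad q=\frac{\mathrm E[\ell_\Lambda(\mathbf x^T\hat{\mathbf h})^2]}{\mathrm E[\ell_\Lambda]},\quad b=\frac{\mathrm E[\ell_Le^2/\varsigma^2]}c,\quad\gamma=\frac{\mathrm E[\ell_L^2e^2]}c.$$

**Lemma 2.** *Let a bounded vector $\mathbf h_*$ and a unit vector $\mathbf u$ be fixed at the start of the interval. Then*

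$$D\|\mathbf h-\mathbf h_*\|^2=-2b(\mathbf h-\mathbf h_*)^T\mathbf G\mathbf R\mathbf h+\gamma\langle\mathbf R\mathbf G^2\mathbf R\rangle,\tag{7}$$

$$D\mathbf Q_\zeta=\mathbf Q_\zeta-\zeta\mathbf Q_\zeta^2-\frac{A(\Lambda)}{\tau_\zeta}\mathbf Q_\zeta\big[\mathbf I-(1-q)\hat{\mathbf h}\hat{\mathbf h}^T\big]\mathbf Q_\zeta.\tag{8}$$

*Equation (8) applies to $\mathbf u^T\mathbf Q_\zeta\mathbf u$, and to $\langle\mathbf Q_\zeta\rangle$ with the rank-one term omitted. If $\zeta$ follows a curve with $0\le\zeta\le C'$ and $|\dot\zeta|\le C'$, even one chosen with hindsight, the term $-\dot\zeta\mathbf Q_\zeta^2$ is added. If also $r\ge k'$, then, with $A=A(L)$,*

$$Dy\le A\big[Wy-(X^2-y^2)\big]+2g_+by(W+X)+g_+^2\frac\gamma{r^2}\langle\mathbf R^3\rangle.\tag{9}$$

*Proof.* W.o.p. all regressors satisfy $\|\mathbf x\|^2\le4N$. We truncate each increment to this event and to regular states. One iteration replaces $\mathbf Q_\zeta$ by

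$$\tilde{\mathbf Q}-\frac{\varphi\tilde{\mathbf Q}\mathbf x\mathbf x^T\tilde{\mathbf Q}}{N+\varphi\mathbf x^T\tilde{\mathbf Q}\mathbf x},\qquad\tilde{\mathbf Q}=(\lambda\mathbf S+\zeta\mathbf I)^{-1}=\mathbf Q_\zeta+\frac cN(\mathbf Q_\zeta-\zeta\mathbf Q_\zeta^2)+O(N^{-2}),$$

and changes $\mathbf h$ by $-\varphi e\mathbf G\mathbf Q_0\mathbf x/(\lambda N+\varphi\mathbf x^T\mathbf Q_0\mathbf x)$.

Consider the four scalars $\tau_\zeta$, $\mathbf u^T\mathbf Q_\zeta\mathbf u$, $\|\mathbf h-\mathbf h_*\|^2$ and $\mathbf h^T\mathbf Q_0\mathbf h$. For each, $N$ times the increment is a polynomial of degree at most two in finitely many forms $\mathbf a^T\mathbf x$. Its coefficients are bounded Lipschitz functions of $\varphi$, $\varphi e$ and finitely many forms $\mathbf x^T\mathbf B\mathbf x/N$. Here $\mathbf a$ and $\mathbf B$ are bounded and determined by the past, and $|\varphi e|\le\sigma$.

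The increments therefore have conditional sub-exponential norm $O(1/N)$. By the martingale Bernstein inequality [14], a sum of $O(N)$ of them differs from the sum of their conditional means by more than a fixed tolerance with probability at most $2\mathrm e^{-k'N}$. A union bound covers all intervals up to time $\mathrm e^{\kappa N}$, and a finite grid covers bounded $\zeta$. Smooth functions of the four scalars obey the ordinary chain rule, since second-order terms are $O(N^{-2})$ in mean.

Each form $\mathbf x^T\mathbf B\mathbf x/N$ has variance $O(1/N)$. Replacing it by $\langle\mathbf B\rangle$ thus changes a mean increment by $O(N^{-3/2})$. In computing means we may accordingly use

$$\Delta\mathbf h=-\ell_Le\,\mathbf G\mathbf R\mathbf x/N,$$

and take $-\ell_\Lambda\mathbf Q_\zeta\mathbf x\mathbf x^T\mathbf Q_\zeta/(N\tau_\zeta)$ as the rank-one part of $\Delta\mathbf Q_\zeta$. By (5),

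$$\mathrm E[\ell_Le\mathbf x]=cb\,\mathbf h,\qquad\mathrm E[\ell_\Lambda\mathbf x\mathbf x^T]=cA(\Lambda)\big[\mathbf I-(1-q)\hat{\mathbf h}\hat{\mathbf h}^T\big].$$

Multiplying by $N/c$ proves (7) and (8).

For a moving $\zeta$, freeze it on pieces of length $\Delta$. On each piece, the scalar changes by $O(\Delta)$ uniformly in $\zeta$. Its second $\zeta$-derivative is bounded, so its first $\zeta$-derivative changes by $O(\sqrt\Delta)$. Summing gives the chain rule with error $O(\sqrt\Delta)$, once the tolerance is small enough.

For (9), expand the increment of $\mathbf h^T\mathbf R\mathbf h=r^2y$. Its five terms contribute to the drift as follows:

- $\mathbf h^T\Delta\mathbf R\,\mathbf h$ gives $Ar^2[Wy-X^2+(1-q)y^2]$;
- $2\mathbf h^T\mathbf R\Delta\mathbf h$ gives $-2b\,\mathbf h^T\mathbf R\mathbf G\mathbf R\mathbf h\le0$;
- $\Delta\mathbf h^T\mathbf R\Delta\mathbf h$ gives $\gamma\langle\mathbf R\mathbf G\mathbf R\mathbf G\mathbf R\rangle\le g_+^2\gamma\langle\mathbf R^3\rangle$, by Hölder's inequality;
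- $2\mathbf h^T\Delta\mathbf R\Delta\mathbf h$ gives $2r^2y\langle\mathbf R\mathbf G\mathbf R\rangle\mathrm E[\ell_L^2e^2/\varsigma^2]/c\le2g_+br^2yW$;
- $\Delta\mathbf h^T\Delta\mathbf R\Delta\mathbf h$ gives $-\langle\mathbf R\mathbf G\mathbf R\rangle^2\mathrm E[\ell_L^3e^2]/c\le0$.

Finally, $q\ge0$, and (7) gives $Dr^2\ge-2g_+br^2X$. The quotient rule yields (9). ∎

A *characteristic* is a solution of $\dot\zeta=-\zeta-A(\Lambda)/\tau_\zeta$, run backward from a given $(t,\zeta)$. Since $0\le A/\tau_\zeta\le1/c$, it stays nonnegative and bounded over bounded horizons. Put $Y=\mathbf u^T\mathbf R_\zeta\mathbf u$. Substitution in (8) shows that along a characteristic

$$D\Lambda=1,\qquad D\eta=-A(\Lambda),\qquad DY=(1-q)A(\Lambda)(\mathbf u^T\mathbf R_\zeta\hat{\mathbf h})^2.\tag{10}$$

**Lemma 3.** *Suppose $[0,t]$ is regular. Let $A_s$ be the function $A$ at time $s$, and define*

$$J(\Lambda)=z_0(t)\mathrm e^\Lambda+\int_0^tA_s(\Lambda-t+s)\,ds.$$

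*Then, up to any fixed tolerance,*

$$J(L)=1,\qquad W=1/J'(L),\qquad\langle\mathbf R^3\rangle\le2W^2.\tag{11}$$

*Proof.* Follow a characteristic back to $\max\{t-T,0\}$. There $1-\eta=\langle\boldsymbol\Psi\mathbf Q_\zeta\rangle$ is either zero or, by (10), $O(\mathrm e^{-T})$. The earlier part of the integral in $J$ is also $O(\mathrm e^{-T})$. Integrating $D\eta=-A$ and taking $T$ large gives

$$\zeta\mathrm e^{\Lambda(\zeta)}+J(\Lambda(\zeta))=1,$$

up to any tolerance, uniformly for $0\le\zeta\le1$.

The left side has a bounded third derivative, so its first two derivatives also vanish up to any tolerance. At $\zeta=0$, we have $\Lambda'=-\tau W$ and $\Lambda''=\tau^2(2\langle\mathbf R^3\rangle-W^2)$. Differentiation gives

$$J'W=1,\qquad2\langle\mathbf R^3\rangle=W^2(3-J''/J').$$

Since $\partial_\Lambda\ell=\ell(1-\ell)$, we have $|J''|\le J'$, which completes the proof. ∎

## Appendix B. Proof of Theorem 1

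Put

$$\Xi=c/\sigma,\qquad\nu=(\Xi r)^{2/3},\qquad\omega=r^2/\nu.$$

Then $r^2=\Xi\omega^{3/2}$, $\nu=\Xi\sqrt\omega$ and $\sigma/r=c\nu^{-3/2}$.

Two large constants $K$ and $\Omega$ are fixed below. The *window* of $t$ is $[t_1,t]$, where $t_1=\max\{t-K\nu(t),0\}$. Call $t$ *late* if $t_1>0$. We shall prove that

$$r(t)\ge r_0/2,\qquad\omega(t)\le\Omega,\qquad\max_{t_1\le s\le t}\|\mathbf h(s)-\mathbf h(t)\|^2\le c\,\omega(t).\tag{12}$$

We work up to the first failure of (12). At that time, (12) still holds within any tolerance.

The symbol $\epsilon$ denotes any quantity tending uniformly to zero as $c\to0$ and $\Xi\to\infty$, with $K$, $\Omega$ and an auxiliary number $\beta$ fixed. In Steps 1–5, the constants $k,C$ do not depend on $\Omega$ or $\beta$.

By (12), $1/\nu=\epsilon$. Within a window, $r$, $\nu$ and $\omega$ vary by factors $1+\epsilon$, and $\hat{\mathbf h}$ moves by at most $a=C\sqrt{c/\nu}$. Also $\mathrm E[\varphi]\le\sigma/r$, so $m\le1$ and $\|\boldsymbol\Psi\|\le36$.

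**Step 1: the spectrum.** Under either noise component, the density of $e$ is at most $1/r$ everywhere and at least $k/r$ on $[-r,r]$. With $e=\sigma\xi$, we have $\ell_\Lambda=[1+\exp(\xi^2/2-\Lambda)]^{-1}$. Integration gives, for $1\le\Lambda\le\nu^2$,

$$A\asymp\nu^{-3/2}\Lambda^{1/2},\quad A'\asymp\nu^{-3/2}\Lambda^{-1/2},\quad\mathrm E[\ell e^2]\asymp\mathrm E[\ell^2e^2]\asymp\sigma^2\Lambda\,\mathrm E[\ell].\tag{13}$$

For $\Lambda\le1$, we have $A\asymp A'\asymp\nu^{-3/2}\mathrm e^\Lambda$ and $\mathrm E[\ell e^2]\le C\sigma^2\mathrm E[\ell]$. For all $\Lambda$, $A\le\mathrm e^\Lambda$.

If $t\ge\nu$ and $L>(K-2)\nu$, the last $\nu$ time units contribute at least $k\sqrt{K-3}$ to $J(L)$. Fix $K\ge4$ so that this contradicts (11). If $t<\nu$, then $z_0\mathrm e^L\le1$ gives $L\le2\nu$. Thus $L\le(K-2)\nu$ in both cases.

Times before the window now contribute at most $\mathrm e^{-2\nu}$ to $J(L)$ and $J'(L)$. Inside it, $A'\ge kA/\nu$. Hence $J'(L)\ge k/\nu$. With $A=A(L)$, we obtain at all times

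$$W\le C\nu,\qquad A\le C/\nu,\qquad b+\gamma/r^2\le Cc^2A/\nu^2.\tag{14}$$

At late times $\eta_0\le\delta_0\mathrm e^{-2\nu}$. Then $J(L)=1$ forces $L\ge k\nu$, and integrating the bounds on $A'$ gives $J'(L)\le C/\nu$. At late times, therefore,

$$L\asymp W\asymp\nu,\qquad A\asymp1/\nu,\qquad br^2\asymp\gamma\asymp c^2\omega A/\nu.\tag{15}$$

**Step 2: the direction of the error.** Choose a terminal value $\eta\in[\nu^{-2},1/2]$ with $\eta\ge\eta_0$. It is attained at some $\zeta\le36$, because $\eta=\langle z(\boldsymbol\Psi+z\mathbf I)^{-1}\rangle$ with $z=z_0+\zeta$. Follow the characteristic through the window, taking $\mathbf u=\hat{\mathbf h}(t_1)$.

By (5),

$$q=\frac{\mathrm E[\ell(\sigma_J^2/\varsigma^2+r^2e^2/\varsigma^4)]}{\mathrm E[\ell]}\asymp r^{-2}.\tag{16}$$

The upper bound uses $\mathrm E[\ell e^2]/\mathrm E[\ell]\le C\sigma^2\nu=\epsilon$. For the lower bound, the impulsive density of $e$ is everywhere at least $r/\sqrt{1+r^2}$ times the background density. Impulses therefore supply a fixed fraction of $\mathrm E[\ell]$.

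Let $\chi=1/Y-\eta\ge0$. At $t_1$, both $\chi$ and $1-\eta$ are at most $\|\boldsymbol\Psi\|\tau_\zeta\le36\mathrm e^{-2\nu}$. Since

$$\|\mathbf R_\zeta\mathbf u-Y\mathbf u\|^2\le Y/\eta-Y^2=Y^2\chi/\eta,$$

we have $|\mathbf u^T\mathbf R_\zeta\hat{\mathbf h}/Y-1|\le a^2+a\sqrt{\chi/\eta}$. Equation (10) then gives

$$|D\chi-qA(\Lambda)|\le CA(\Lambda)\big(a^2+a\sqrt{\chi/\eta}+a^2\chi/\eta\big).$$

Let $\bar\chi$ be the maximum of $\chi$ along the curve. As $A(\Lambda)\,ds=-d\eta$, the right side integrates to at most

$$C\big(a^2+a\sqrt{\bar\chi}+a^2\bar\chi\ln\nu\big)\le\epsilon(\bar\chi+r^{-2}).$$

Here we used $a^2r^2\le Cc\Omega$. It follows first that $\bar\chi\le C/r^2$, and then that

$$\chi(t)=\int_{t_1}^tqA(\Lambda)\,ds+\frac\epsilon{r^2}\asymp r^{-2},\qquad\int_{t_1}^tA(\Lambda)\,ds=1-\eta+\epsilon.\tag{17}$$

At time $t$, put $\mathbf M=\eta\mathbf R_\zeta\le\mathbf I$ and $\mu=\hat{\mathbf h}^T\mathbf M\hat{\mathbf h}$. The triangle inequality gives

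$$\big|\sqrt\mu-\sqrt{\eta/(\eta+\chi)}\big|\le a.\tag{18}$$

The identity $\mathbf Q_0=\mathbf Q_\zeta+\zeta\mathbf Q_\zeta\mathbf Q_0$ shows that $y-(\tau_\zeta/\tau)\mu/\eta$ lies in $[0,\sqrt\mu X]$. Jensen's inequality gives

$$\tau_\zeta/\tau=\langle\mathbf R(\mathbf I+\zeta\tau\mathbf R)^{-1}\rangle\ge(1+\zeta\tau W)^{-1},$$

and hence $1-\eta W\le\tau_\zeta/\tau\le1$. Therefore

$$(1-\eta W)\frac\mu\eta\le y\le\frac\mu\eta+\sqrt\mu\,X.\tag{19}$$

Take $\eta=\beta/r^2$ for a small fixed $\beta>0$. If $\eta\ge\eta_0$, then (17) and (18) give $\mu\le C\beta$. Otherwise $y\le1/\eta_0\le r^2/\beta$. In both cases,

$$y\le C\omega\nu/\beta+C\sqrt\beta\,X.\tag{20}$$

**Step 3: an integral bound on $X$.** From here on $A=A(L)$. Combining (9), (11) and (14) gives

$$Dy\le A\big[C\nu y-(X^2-y^2)+C\nu^{-2}X^2+C\big].\tag{21}$$

For sufficiently small $\beta$, substitution of (20) yields

$$Dy\le A\big[-X^2/2+C\nu^2\Gamma\big],\qquad\Gamma=\beta+\omega/\beta+\omega^2/\beta^2.$$

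Fix one such $\beta$. Since $X\ge y$ and $\nu\le\Xi\sqrt\Omega$, we have $Dy\le-A\le-k'$ whenever $y\ge C_\Omega\Xi$, where $C_\Omega$ may depend on $\Omega$. As $y(0)=1$, this gives $y\le2C_\Omega\Xi$ throughout. Because $\nu^2\ge k\Xi^{4/3}$, we conclude that $y\le\epsilon\nu^2$.

On any subinterval of a window, $\int A\le C$. Integrating the two inequalities for $Dy$ and using Cauchy–Schwarz gives

$$\int AX^2\le C\nu^2\Gamma,\qquad\int AX\le C\nu\sqrt\Gamma,\qquad\int A(X^2-y^2)\le C\nu\int Ay+\epsilon\nu^2.\tag{22}$$

**Step 4: the error moves slowly.** Let $Z$ be the maximum of $\|\mathbf h(s)-\mathbf h(t_1)\|^2$ over the window. By (7), (14) and (22),

$$Z\le C_\Omega c^2(r/\nu)\sqrt Z+Cc^2\omega.$$

Thus $Z\le Cc^2\omega+C_\Omega c^4\omega/\nu\le c\omega/8$ for small $c$. The maximum in (12) is at most $4Z$, so its third condition cannot fail.

**Step 5: two barriers.** If $t\le2K\nu(t)$, at most three windows connect $t$ to zero. Then $r(t)=(1+\epsilon)r_0$, $\omega=\epsilon$ and $t\le3K\nu(0)$, so (12) holds.

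Otherwise all times in $[t-\nu,t]$ are late. Put $\Delta=r^2(t)-r^2(t-\nu)$, and take the following integrals over this interval. By (7), (15) and (22),

$$\Delta\ge\frac{c^2\omega}\nu\int A(k\nu-CX)\ge c^2\omega(k-C\sqrt\Gamma).$$

Choose $\beta$ small and put $\omega_-=\beta^2$. Then

$$\omega(t)\le\omega_-\quad\Longrightarrow\quad\Delta\ge kc^2\omega.\tag{23}$$

At $r=r_0/2$ we have $\omega=\epsilon$. Hence (23) excludes a first crossing below $r_0/2$.

Now suppose $\omega(t)\ge\Omega/2$. At each time of the interval, apply Step 2 with $\eta=1/(\nu\sqrt\omega)$. Both $\chi/\eta$ and $\eta W$ are at most $C/\sqrt\Omega$. For large $\Omega$, (18) and (19) give $y\ge\nu\sqrt\omega/2$. Thus $\bar y=\int Ay\ge k\nu\sqrt\Omega$.

We also have $\hat{\mathbf h}^T\mathbf G\mathbf R\hat{\mathbf h}\ge g_-y-g_+\sqrt{X^2-y^2}$. By (7), (15), (22) and Cauchy–Schwarz,

$$\Delta\le\frac{c^2\omega}\nu\big(-k\bar y+C\sqrt{\nu\bar y}+C\nu\big).$$

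Fix $\Omega$ so large that this is at most $-c^2\omega$. A first crossing above $\Omega$ is then impossible. Choosing $c_0$ and $k_0$ small proves (12), and with it the first part of (3).

Finally, suppose $\omega(t)\le\omega_-$. By (23),

$$\nu^2(t)-\nu^2(t-\nu)\ge kc^2\nu,$$

and $\omega(t-\nu)\le\omega_-$ as well. Iterate backward until reaching a time $s\le2K\nu(s)$. Summation gives $\Xi^2\ge\nu^2(t)\ge kc^2(t-3K\nu(0))$, so $t\le C/\sigma^2$. At all later times, $r^2\ge\omega_-^{3/2}\Xi$. This completes the proof of (3).

**Step 6: the level for scalar gains.** Let $\mathbf G=g\mathbf I$ and $t\ge C/\sigma^2$. Constants may now depend on $\Omega$ and $\omega_-$, so $r^2\asymp\nu\asymp\Xi$.

In the integrals of Step 1, both component densities may now be replaced by $(1+\epsilon)/(\sqrt{2\pi}\,r)$. Uniformly for $\Lambda\le K\nu$, this gives $A(\Lambda)=(1+\epsilon)\nu^{-3/2}F(\Lambda)$ and $A'(\Lambda)=(1+\epsilon)\nu^{-3/2}F'(\Lambda)$, where

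$$F(\Lambda)=\frac1{\sqrt{2\pi}}\int\frac{d\xi}{1+\exp(\xi^2/2-\Lambda)}\sim2\sqrt{\Lambda/\pi}\qquad(\Lambda\to\infty).$$

It also gives $br^2=(1+\epsilon)\gamma$ and, by (16), $r^2q=\sigma_v^2+\epsilon$. From (11),

$$L=(1+\epsilon)\Big(\frac{3\sqrt\pi}4\Big)^{2/3}\nu,\qquad W=(1+\epsilon)\frac{2L}3.$$

Use Step 2 with $\eta=\beta/r^2$ and a new small $\beta$. Equations (17) and (18) give $\mu=\beta/(\beta+\sigma_v^2)+\epsilon$. By (19),

$$|y-r^2/\sigma_v^2|\le(C\beta+\epsilon)\nu+C\sqrt\beta\,X.$$

Equation (22), with the earlier value of $\beta$, gives $\int AX\le C\nu$. Substituting in $Dr^2=-2gbr^2y+g^2\gamma W$, we find

$$\Delta=\frac{2g\nu}{\sigma_v^2}\Big(\int\gamma\Big)\big[\omega_*-\omega+O(\sqrt\beta)+\epsilon\big],\qquad\omega_*=\frac{g\sigma_v^2}3\Big(\frac{3\sqrt\pi}4\Big)^{2/3}.$$

The prefactor has order $c^2$, and $\Xi\omega_*^{3/2}=\mathrm{MSD}_{\rm F}$.

Choose $\beta$, and then $c_0$ and $k_0$, small in terms of $\varepsilon$. If (4) fails at $t$, then $\Delta$ has the sign of $\omega_*-\omega$ and size at least $k_\varepsilon c^2$. Hence $r^2(t-\nu)$ is farther from $\mathrm{MSD}_{\rm F}$ by at least that amount. Since $0\le r^2\le C\Xi$, this backward step can be repeated at most $C_\varepsilon\Xi/c^2$ times. Each step has length at most $C\Xi$, so $t\le C_\varepsilon/\sigma^2$. This proves (4). ∎

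## Appendix C. Proof of Theorems 2 and 3

*Theorem 2.* Work until $r$ first exceeds $\bar r=2\sigma+r(0)$. Put $\bar m=z_0+m$. By (6), $\mathrm E[\varphi]\ge k\sigma/(\sigma+r)$. For $c\le1/\delta_0$, it follows that

$$\min\{\delta_0,\;k\sigma/(c\bar r)\}\le\bar m\le1/c.$$

The hypotheses let us make $\bar m$ exceed any prescribed constant. The constants up to (24) do not depend on $\delta_0$.

For $\Lambda\le L$, we have $\mathrm e^\Lambda\varphi/(1+\tau)\le\ell_\Lambda\le\mathrm e^\Lambda\varphi$ and $\partial_\Lambda\ell\ge\ell/(1+\tau)$. Thus (11) gives

$$1/\bar m\le\tau\le2/\bar m,\qquad W\le2.$$

Lemma 1 gives $\|\mathbf S\|\le36\bar m$, so $\mathbf R\ge\mathbf I/72$. From (6),

$$b\ge\frac{k\tau\sigma^3}{c(\sigma+r)^3},\qquad\gamma\le\frac{C\tau^2\sigma^3}c\Big[\frac{r^2+\sigma_0^2}{(\sigma+r)^3}+1\Big].$$

Insert these bounds in (7). Since $r\le2+r_0$ and $\tau$ is small,

$$Dr^2\le-\frac{\tau\sigma^3}{c(\sigma+r)^3}\big[kr^2-C\tau(\sigma_0^2+\sigma^3)\big].\tag{24}$$

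For $r\ge\sigma$, the right side is at most $-k\sigma^3/r$, because $\tau\ge c$. Hence $r$ never reaches $\bar r$, and $r\le2\sigma$ after a time $C'$. One time unit later, $\bar m\ge k/c$, so $\tau\asymp c$. Then (24) becomes

$$Dr^2\le-kr^2+Cc(\sigma_0^2+\sigma^3),$$

which gives the claim after a further time $C'$. ∎

*Theorem 3.* Put $V=c(\sigma_0^2+\min\{\sigma,1\}^3)$. Suppose $r^2\le k_3V$ throughout a block. Then $r\le\min\{\sigma,1\}$ there. Lemma 1 with $T=1/c$ gives $(k/c)\mathbf I\le\mathbf S\le(C/c)\mathbf I$ during the last time unit of the block.

On that unit, $\tau\asymp c$, $\|\mathbf R\|\le C$ and $b\le C$. By (6), $\gamma\ge kV$. Equation (7) now gives $Dr^2\ge(k-Ck_3)V$. For small $k_3$, the resulting increase exceeds $2k_3V$, a contradiction. ∎

## Appendix D. Proof of Theorem 4

Subscripts $1,2$ now refer to the two components. Fix $\rho$, with $\rho\ge1/2$ by symmetry, and put $\mathbf h_\rho=\rho\mathbf h_1+(1-\rho)\mathbf h_2$. The proof of Lemma 2 applies also to $\mathbf h_1^T\mathbf h_2$. It gives, simultaneously for all $\rho$,

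$$D\|\mathbf h_\rho\|^2=-2\mathbf h_\rho^T\big[\rho b_1\mathbf G_1\mathbf R_1\mathbf h_1+(1-\rho)b_2\mathbf G_2\mathbf R_2\mathbf h_2\big]+\frac1c\mathrm E\langle\mathbf H^T\mathbf H\rangle,\tag{25}$$

where $\mathbf H=\rho\ell_1e_1\mathbf G_1\mathbf R_1+(1-\rho)\ell_2e_2\mathbf G_2\mathbf R_2$ and $\ell_j$ is evaluated at $L_j$.

For $t\ge C/\sigma^2$, the quantities $r_j^2,\nu_j,L_j,W_j$ all have order $\Xi$. Suppose $\|\mathbf h_\rho(t)\|^2\le k_4\Xi$ for a small constant $k_4$, and let $\nu=\min\{\nu_1,\nu_2\}$. By (12),

$$\|\mathbf h_\rho\|^2\le4k_4\Xi<r_1^2/4\qquad\text{on }[t-\nu,t].$$

In particular, $\mathbf h_1^T\mathbf h_2<0$ there. By (14) and (22), the first term of (25) integrates to at least $-C\sqrt{k_4}\,c^2$.

Given an impulse and the value of $e_1$, the error $e_2$ is Gaussian with variance

$$\min_{\xi\in\mathbb R}\big\{\|\mathbf h_2-\xi\mathbf h_1\|^2+(1-\xi)^2\big\}\ge1.$$

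Indeed, the first summand is at least $r_2^2\ge1$ for $\xi\ge0$, and the second is at least one for $\xi\le0$.

Consider the event that an impulse occurs, $\sigma\sqrt{L_1}/2\le|e_1|\le\sigma\sqrt{L_1}$, and $|e_2|\ge1$. By the variance bound, its probability is at least $k\sigma\sqrt{L_1}/r_1\ge k\sigma$. On this event,

$$\ell_1\ge1/2,\qquad|\ell_2e_2|\le\exp\big(C\Xi-1/(2\sigma^2)\big)\le\sigma^2,$$

so $\langle\mathbf H^T\mathbf H\rangle\ge k\sigma^2\Xi^2$. The second term of (25) is therefore at least $k\sigma^3\Xi^2/c=kc^2/\Xi$, and it integrates to at least $kc^2$.

For small $k_4$, we conclude that

$$\|\mathbf h_\rho(t-\nu)\|^2\le\|\mathbf h_\rho(t)\|^2-kc^2/2.$$

This backward step can be repeated at most $C\Xi/c^2$ times, and each step has length at most $C\Xi$. Hence $t\le C/\sigma^2$, which proves the theorem. ∎
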